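# THE EXACT SPARSITY THRESHOLD OF THE UNIQUENESS-GUARANTEED STATISTICAL RIP FOR ALLTOP GABOR SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kaplan, Pohl and Lee proved that the $m\times m^2$ Gabor matrix with Alltop window has the uniqueness-guaranteed statistical restricted isometry property (UStRIP) of order $k$ if $m\equiv2 \pmod 3$ is prime and $m\ge c\,k\,\delta^{-2}\log m$. We find the exact threshold. Fix the distortion $\delta$ and the failure probability, and consider signals with random support and generic coefficients. For every sufficiently large prime $m$, UStRIP holds if and only if $m\ge k+1$. The main step shows that, for large $m$, a random set of $m$ columns is linearly dependent with probability at most $20/m^3$. For fixed $\delta$, we also prove the isometry estimate alone for arbitrary coefficients and all $k\le\delta m^2/6$, with failure probability $\exp(-c\,\delta\sqrt m\log m)$. For $\delta\le1/10$, no bound that is uniform in $k$ can have an exponent of larger order.

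***Index Terms—*** deterministic compressive sampling, Alltop window, statistical RIP, cyclotomic integers, Hankel matrices

## 1. INTRODUCTION

Compressive sampling seeks to determine a $k$-sparse vector from $m$ linear measurements. In radar and channel identification, the columns of the sensing matrix are the time-frequency shifts of one window. A standard deterministic choice is the Alltop window [3, 4]. For a prime $m\ge5$ and $\omega=e^{2\pi \mathrm i/m}$, it gives the matrix $G\in\mathbb C^{m\times m^2}$ with columns

$$g_{\tau,\nu}(x)=m^{-1/2}\,\omega^{(x-\tau)^3+\nu x},\qquad x,\tau,\nu\in\mathbb Z_m. \tag{1}$$

Coherence alone guarantees recovery of all signals only for $k$ of order $\sqrt m$. Calderbank, Howard and Jafarpour [2] therefore proposed to consider random signals. Their *statistical RIP (StRIP)* asks that the norm of such a signal be nearly preserved with high probability. Their *UStRIP* also asks that no other $k$-sparse vector produce the same measurements. Kaplan, Pohl and Lee [1] established UStRIP for $G$ when $m\equiv2\pmod3$ and $m\ge c\,k\,\delta^{-2}\log m$.

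Related results control the norms of all signals on a random support at once [5–8], or give uniqueness and recovery of random signals [5, 9, 10]. When applied to $G$, they also require $m$ to exceed $k$ by at least a logarithmic factor. For a matrix of full spark, generic signals are unique up to $k=m-1$, and almost every window gives such a matrix [11, 12]. The Alltop window does not.

This paper shows that $G$ nevertheless has UStRIP up to $k=m-1$ for all large primes, and that this cannot be exceeded (Theorem 5). We also replace the exponent of order $\delta^2m/k$ in the StRIP bound of [1] by one that does not decay with $k$ in the range $k\le\delta m^2/6$ (Theorem 3). For fixed $\delta\le1/10$, its order is the best possible for a bound uniform in $k$ (Theorem 6).

The uniqueness proof is arithmetic. As in proofs of Chebotarëv's theorem on Fourier minors [13], we expand at the prime $1-\omega$. The closest work is that of Li [14]. It uses such an expansion for quadratic phases, with leading terms of the form $A(a)+bB(a)$, to show that at most about $2m$ chirps are orthogonal to a given nonzero vector. Uniqueness requires more for typical hyperplanes: the span of $m-1$ random columns must contain *no* further column. To prove this, we identify the leading term of a minor with a random Hankel determinant and then analyze the next two terms.

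## 2. NOTATIONS AND STATISTICAL RIP

**General notations.** Throughout, $m\ge5$ is prime, $\mathbb Z_m$ is the field with $m$ elements, and

$$\Lambda=\mathbb Z_m\times\mathbb Z_m,\qquad N=m^2,\qquad \mu=m^{-1/2}.$$

We write $\Sigma_k$ for the vectors in $\mathbb C^\Lambda$ with at most $k$ nonzero entries, $e_\lambda$ for the standard basis vectors, $\mathbf 1_U$ for the indicator vector of $U$, and $\mathbf 1=\mathbf 1_\Lambda$. Inner products are linear in the first argument. The matrix $G_S$ consists of the columns indexed by $S$, and $H=G^*G-I$.

**Signal model.** Let $\lambda_1,\dots,\lambda_N$ be a uniformly random ordering of $\Lambda$, and let $S_k=\{\lambda_1,\dots,\lambda_k\}$. The signal is

$$f=\sum_{j=1}^k z_j\,e_{\lambda_j}, \tag{2}$$

where $z\in\mathbb C^k$ is a unit vector, either fixed or random and independent of the ordering. We call $z$ *generic* if each proper linear subspace of $\mathbb C^k$ contains it with probability zero. The uniform distribution on the unit sphere is generic, and it gives the model in which the results of [1] are stated.

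**Definition 1** ([1, 2]): *Let $0<\delta<1$. For a given distribution of $z$, the matrix $G$ has $(k,\delta,\epsilon)$-StRIP if*

$$1-\delta\le\|Gf\|_2^2\le1+\delta \tag{3}$$

*with probability at least $1-\epsilon$. It has $(k,\delta,\epsilon)$-UStRIP if, with probability at least $1-\epsilon$, both (3) and the following hold:*

$$\{f'\in\Sigma_k:\ Gf'=Gf\}=\{f\}. \tag{4}$$

The result to be improved reads as follows.

**Theorem 1** ([1, Theorems 3 and 4]): *Let $m\equiv2\pmod3$ and $k<1+(m^2-1)\delta$, and let $z$ be uniform on the sphere. Then $G$ has $(k,\delta,\epsilon)$-StRIP with*

$$\epsilon=2\exp\Big(-\Big(\delta-\frac{k-1}{m^2-1}\Big)^2\frac m{8k}\Big).$$

*If also $m\ge c\,k\,\delta^{-2}\log m$ for a suitable constant $c$, then $G$ has $(k,\delta,2\epsilon)$-UStRIP.*

## 3. STRIP OF GABOR SYSTEMS WITH ALLTOP WINDOW

**Properties of the Gabor matrix.** The *chirp* with rate $a\in\mathbb Z_m$ and frequency $b\in\mathbb Z_m$ is $\varphi_{a,b}(x)=m^{-1/2}\omega^{ax^2+bx}$. We need three standard facts. All proofs are in Section 6.

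**Lemma 2:** *The matrix $G$ has the following properties.*

- ***(P1)*** *We have $g_{\tau,\nu}(x)=\omega^{x^3}\omega^{-\tau^3}\varphi_{a,b}(x)$ with $(a,b)=(-3\tau,\,3\tau^2+\nu)$. This change of indices is a bijection of $\Lambda$.*
- ***(P2)*** *We have $GG^*=mI$. The entries of $H$ vanish for two indices with the same $\tau$, and have modulus $\mu$ otherwise.*
- ***(P3)*** *We have $\|H\mathbf 1\|_\infty\le2\sqrt m+1$ and $|\langle H\mathbf 1,\mathbf 1\rangle|\le3N$.*

**Statistical RIP.** The first result needs neither a congruence condition on $m$ nor randomness in the coefficients.

**Theorem 3:** *Let $m\ge5$ be prime, let $0<\delta<1$, and suppose that*

$$t:=\Big(\delta-\frac{3k}{m^2}\Big)\sqrt m-4>0.$$

*Then, for every distribution of $z$, the matrix $G$ has $(k,\delta,\epsilon_1)$-StRIP with*

$$\epsilon_1=2\,(e/t)^{t/16}. \tag{5}$$

*Remark 1:* Let $k\le\delta m^2/6$ and $\delta\ge m^{-1/3}$. For large $m$, (5) gives $\epsilon_1\le\exp(-c\,\delta\sqrt m\log m)$ with an absolute constant $c>0$. For comparison, (P2) shows that (3) can fail only when $k>\delta\sqrt m$. In that range the exponent in Theorem 1 is below $\delta\sqrt m/8$, and for $k\ge\delta^2m$ its bound exceeds one.

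*Remark 2:* For uniform $z$, standard tail bounds for quadratic forms in random phases give an exponent of order $\delta\sqrt m$. Theorem 3 gains a logarithmic factor over this and uses only the randomness of the positions.

## 4. USTRIP OF GABOR SYSTEMS

The matrix $G$ is far from having full spark. For example, the $m$ chirps $\varphi_{a,0}$ are even functions, so their span has dimension at most $(m+1)/2$. The next theorem shows that dependent sets are rare, up to and including size $m$.

**Theorem 4:** *Let $p_k$ be the probability that the columns of $G_{S_k}$ are linearly dependent.*

- *(a) For every prime $m\ge5$ and $1\le k\le m$, we have $p_k\le m^{k-m}/(m-1)$.*
- *(b) There is an absolute constant $m_0$ such that $p_m\le20/m^3$ for all primes $m\ge m_0$.*

Passing from independence to uniqueness costs a union bound over $m^2$ columns. Part (a) therefore suffices for $k\le m-3$, and part (b) supplies the last two sparsity levels. This gives our main result.

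**Theorem 5:** *Let $m\ge5$ be prime and let $z$ be generic.*

- *(a) If $1\le k\le m-1$, then (4) fails with probability at most*

$$\epsilon_2=\begin{cases}2\,m^{k+2-m}, & m<m_0,\\[2pt] \min\{2\,m^{k+2-m},\ 20/m\}, & m\ge m_0.\end{cases}$$

  *If also $t>0$ in Theorem 3, then $G$ has $(k,\delta,\epsilon_1+\epsilon_2)$-UStRIP.*
- *(b) If $m\le k\le N$, then (4) fails almost surely.*

*In particular, for fixed $\delta,\epsilon\in(0,1)$ and all sufficiently large primes $m$, the matrix $G$ has $(k,\delta,\epsilon)$-UStRIP if and only if $m\ge k+1$.*

*Remark 3:* If $k\le m-\sqrt m$ and $t>0$, then $\epsilon_2\le\epsilon_1$. In this range, adding uniqueness at most doubles the bound (5).

## 5. SHARPNESS & DISCUSSION

The exponent in Remark 1 is matched by a lower bound.

**Theorem 6:** *Let $m^{-1/2}\le\delta\le1/10$ and $n=\lfloor4\delta\sqrt m\rfloor+1$. Then (3) fails with probability at least $\exp(-40\,\delta\sqrt m\log m)$ in each of the following cases:*

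- *(a) $2n\le k\le N$ and $z$ is a suitable fixed unit vector;*
- *(b) $k=2n$ and $z$ is uniform on the sphere.*

Thus, for $m^{-1/3}\le\delta\le1/10$ and large $m$, the exponent in Theorem 3 has the optimal order for worst-case coefficients at every $2n\le k\le\delta m^2/6$. In the uniform model, it has the optimal order among bounds that do not depend on $k$.

Definition 1 concerns one random signal, whereas [5–8] control all signals on a random support in a smaller range of $k$. Property (4) says that exhaustive search recovers $f$ from exact data. We make no claim about noise stability or efficient recovery for $k$ near $m$. We also do not claim that the bound $20/m$ is optimal.

## 6. APPENDIX – PROOFS

**Proof (Lemma 2):** Expanding $(x-\tau)^3$ gives (P1). The chirps of one rate form an orthonormal basis. The inner product of two chirps with different rates is $1/m$ times a quadratic Gauss sum of modulus $\sqrt m$. This proves (P2).

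Summing (1) over $\nu$ and $\tau$ shows that $G\mathbf 1$ vanishes at $x\ne0$ and equals $\sqrt m\sum_y\omega^{y^3}$ at $x=0$. Weil's bound gives $|\sum_y\omega^{y^3}|\le2\sqrt m$ [19, Theorem 5.38]. Hence $\|G\mathbf 1\|_2^2\le4N$ and $|\langle G\mathbf 1,g_\lambda\rangle|\le2\sqrt m$, which imply (P3). ∎

**Proof (Theorem 3):** We use the following consequence of Freedman's inequality [17, Theorem 1.6]. Let $\xi_i$ be real martingale differences with $|\xi_i|\le K$, and let $V_i$ be the sum of the first $i$ conditional variances. For $x,v>0$,

$$\Pr\Big[\exists\, i:\ \sum_{j\le i}\xi_j\ge x,\ V_i\le v\Big]\le\Big(\frac{ev}{Kx}\Big)^{x/K}. \tag{6}$$

We reveal the positions one at a time and stop when the norm first deviates. A related sequential argument is used for sparse random projections in [18].

By conditioning and exchangeability, we may assume that $z$ is fixed and $|z_1|\ge\dots\ge|z_k|$. The hypothesis $t>0$ implies $k<N/2$.

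*1) A martingale of vectors.* For $0\le i\le k$, put $U_i=\Lambda\setminus S_i$ and

$$y_i=\frac1{N-i}\sum_{j>i}z_j,\qquad f_i=\sum_{j\le i}z_je_{\lambda_j}+y_i\mathbf 1_{U_i}.$$

Then $f_k=f$, and

$$d_i:=f_i-f_{i-1}=(z_i-y_i)\Big(e_{\lambda_i}-\frac{\mathbf 1_{U_{i-1}}}{N-i+1}\Big).$$

Let $\mathbb E_{i-1}$ denote expectation given $\lambda_1,\dots,\lambda_{i-1}$. We have $\mathbb E_{i-1}d_i=0$. Since $f_{i-1}$ is constant on $U_{i-1}$, it is orthogonal to $d_i$. It follows that $\|f_i\|_2\le1$ and $\sum_i\|d_i\|_2^2\le1$. Direct calculation gives

$$\|d_i\|_2^2=|z_i-y_i|^2\frac{N-i}{N-i+1},\qquad \|d_i\|_1\le2\|d_i\|_2 .$$

Set $Y_i=\langle Hf_i,f_i\rangle$ and $\xi_i=2\operatorname{Re}\langle Hf_{i-1},d_i\rangle$. The $\xi_i$ are martingale differences, $Y_k=\|Gf\|_2^2-1$, and

$$Y_i-Y_{i-1}=\xi_i+\langle Hd_i,d_i\rangle .$$

By (P2), the last term has modulus at most $\mu\|d_i\|_1^2\le4\mu\|d_i\|_2^2$. By (P3), $|Y_0|\le3N|y_0|^2\le3k/N$. Therefore

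$$\Big|Y_i-\sum_{j\le i}\xi_j\Big|\le\frac{3k}N+4\mu=\delta-t\mu. \tag{7}$$

*2) The increments.* The ordering of $z$ and the bound $k<N/2$ give $|y_{i-1}|,|y_i|\le|z_i|/2$. In particular, $\|d_i\|_1\le3|z_i|$. Cauchy–Schwarz gives $|y_{i-1}|\le\sqrt{k-i+1}/(N-i+1)\le1/m$. Writing

$$f_{i-1}=\sum_{j<i}(z_j-y_{i-1})e_{\lambda_j}+y_{i-1}\mathbf 1$$

and using (P2) and (P3), we obtain

$$\|Hf_{i-1}\|_\infty\le\tfrac32\mu\sum_{j<i}|z_j|+\tfrac52\mu .$$

The ordering also gives $|z_i|\sum_{j<i}|z_j|\le1-|z_i|^2$. Hence

$$|\xi_i|\le\mu\big(9(1-|z_i|^2)+15|z_i|\big)\le16\mu .$$

*3) The variances.* Put $w=G^*Gf_{i-1}$, so that $\|w\|_2^2=m\|Gf_{i-1}\|_2^2$. Since $d_i\perp f_{i-1}$, we have $\xi_i=2\operatorname{Re}\langle w,d_i\rangle$. The conditional variance of $w(\lambda_i)$ is at most $\|w\|_2^2/(N-i+1)$. Thus

$$\mathbb E_{i-1}\xi_i^2\le\frac{4\|d_i\|_2^2\,\|w\|_2^2}{N-i}\le8\mu^2\,(1+Y_{i-1})\,\|d_i\|_2^2 .$$

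*4) Conclusion.* Suppose that $|Y_k|>\delta$, and let $i$ be the first index with $|Y_i|>\delta$. Step 3 gives $V_i\le16\mu^2$, and (7) gives $|\sum_{j\le i}\xi_j|\ge t\mu$. Apply (6) to $\pm\xi_j$ with $K=16\mu$, $v=16\mu^2$ and $x=t\mu$. This yields (5). ∎

**Proof (Theorem 4):** By (P1), we may consider $k$ distinct chirps chosen uniformly at random. Let $F_a\subset\mathbb Z_m$ be the set of chosen frequencies of rate $a$, and put $k_a=|F_a|$. Given the multiplicities $(k_a)$, the sets $F_a$ are independent and uniform among sets of the prescribed sizes. If some $k_a$ equals $m$, the chirps are orthonormal. We therefore assume $k_a\le m-1$ for all $a$. Put $h=(m-1)/2$.

*1) Row operations.* Let $R$ be the localization of $\mathbb Z[\omega]$ at the prime ideal $(1-\omega)$. It is a discrete valuation ring with residue field $\mathbb Z_m$, and $mR=(1-\omega)^{m-1}R$. The truncated logarithm

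$$\theta=\sum_{j=1}^{m-2}(-1)^{j-1}\frac{(\omega-1)^j}{j}$$

generates its maximal ideal, and $R/\theta^{m-1}R=\mathbb Z_m[\theta]/(\theta^{m-1})$. For an integer $q$, the identity $(1+T)^q=\exp(q\log(1+T))$ modulo $T^{m-1}$ involves no denominator divisible by $m$. Representing $a,b,x$ by integers, we get

$$\omega^{ax^2+bx}\equiv\sum_{i+j\le m-2}\theta^{i+j}\,\frac{a^ib^j}{i!\,j!}\,x^{2i+j}\pmod{\theta^{2h}}. \tag{8}$$

Multiply this column vector by the inverse of the Vandermonde matrix $(x^r)_{0\le x,r\le m-1}$, which is invertible over $R$. Since $x^{r+m-1}\equiv x^r\pmod m$ for $r\ge1$, coordinate $r$ collects two kinds of terms:

- Terms with $2i+j=r$. For these, $i+j=\lceil r/2\rceil+\lfloor j/2\rfloor$.
- Terms with $2i+j=r+m-1$, when $r\ge1$. For these, $i+j\ge\lceil r/2\rceil+h$.

Divide coordinate $r$ by $\theta^{\lceil r/2\rceil}$, noting that $\lceil r/2\rceil\le h$. In this way one invertible matrix, independent of $(a,b)$, maps $\sqrt m\,\varphi_{a,b}$ to a vector $\psi_{a,b}\in R^m$ with

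$$\psi_{a,b}\equiv\sum_{j=0}^{m-1}\theta^{\lfloor j/2\rfloor}\,b^j\,u_j(a)\pmod{\theta^h}. \tag{9}$$

Here coordinate $r$ of $u_j(a)$ is $a^i/(i!\,j!)$ if $r=2i+j$ for some $i\ge0$, and is zero otherwise.

*2) Column operations.* Fix $a$ with $k_a\ge1$. Define $\rho_{j,l}$ by

$$X^j\equiv\sum_{l<k_a}\rho_{j,l}X^l\quad\text{modulo}\quad\prod_{b\in F_a}(X-b).$$

For $j\ge k_a$, the coefficient $\rho_{j,l}$ is a homogeneous integer polynomial of degree $j-l$ in the elements of $F_a$. In particular, $\rho_{k_a,k_a-1}=\sum_{b\in F_a}b$.

The Vandermonde matrix $(b^l)_{b\in F_a,\,l<k_a}$ is invertible over $R$. Apply its inverse to the columns (9) of rate $a$, and divide the new column $l$ by $\theta^{\lfloor l/2\rfloor}$. This gives vectors $\chi_{a,l}\in R^m$, for $0\le l<k_a$, with

$$\chi_{a,l}\equiv u_l(a)+\sum_{j=k_a}^{m-1}\theta^{\lfloor j/2\rfloor-\lfloor l/2\rfloor}\rho_{j,l}\,u_j(a)\pmod{\theta^{\,h-\lfloor l/2\rfloor}}. \tag{10}$$

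The $m\times k$ matrix $M$ with columns $\chi_{a,l}$ has the same rank as the chosen chirps. Let $\overline M$ be its reduction modulo $\theta$. If $\overline M$ has rank $k$, then the chirps are independent.

Since $l\le m-2$, the exponent $h-\lfloor l/2\rfloor$ in (10) is positive. Column $(a,l)$ of $\overline M$ is therefore $u_l(a)$, except when $k_a$ is odd and $l=k_a-1$. In that case it is

$$u_{k_a-1}(a)+k_a\beta_a\,u_{k_a}(a),\qquad \beta_a:=\frac1{k_a}\sum_{b\in F_a}b\in\mathbb Z_m .$$

*3) Reduction to a Hankel matrix.* Identify a row vector $c\in\mathbb Z_m^m$ with the pair of polynomials

$$A(X)=\sum_{i=0}^{h}c_{2i}\frac{X^i}{i!},\qquad B(X)=\sum_{i=0}^{h-1}c_{2i+1}\frac{X^i}{i!}.$$

Then

$$c\,u_{2i}(a)=\frac{A^{(i)}(a)}{(2i)!},\qquad c\,u_{2i+1}(a)=\frac{B^{(i)}(a)}{(2i+1)!}. \tag{11}$$

Let $\mathcal O=\{a:k_a\text{ is odd}\}$ and $n=|\mathcal O|$, and set

$$Q(X)=\prod_a(X-a)^{\lfloor k_a/2\rfloor},\qquad d=h-\deg Q\ge0 .$$

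Since $2\deg Q=k-n$, we have $n=2d+1-(m-k)$. By (11), $c\overline M=0$ holds exactly when $A=QA_1$ and $B=QB_1$, with $\deg A_1\le d$, $\deg B_1<d$ and

$$A_1(a)+\beta_aB_1(a)=0\qquad(a\in\mathcal O). \tag{12}$$

The pairs $(A_1,B_1)$ form a space of dimension $2d+1=m-k+n$. Hence $\overline M$ has rank $k$ if and only if the $n$ conditions (12) are linearly independent.

We now use the classical passage from rational interpolation to Hankel matrices. For $a\in\mathcal O$ and a polynomial $P$, define

$$w_a=\prod_{a'\in\mathcal O\setminus\{a\}}(a-a')^{-1},\qquad L(P)=\sum_{a\in\mathcal O}w_a\beta_aP(a).$$

Lagrange interpolation gives

$$\sum_{a\in\mathcal O}w_aP(a)=0\qquad\text{if }\deg P\le n-2. \tag{13}$$

By (13) and a dimension count, the vectors in $\mathbb Z_m^{\mathcal O}$ that annihilate all polynomials of degree at most $d$ are exactly the vectors $(w_aP(a))_a$ with $\deg P<n-d-1=d-(m-k)$. If this bound is not positive, only the zero vector occurs. Consequently, $\overline M$ has rank less than $k$ if and only if some $P\ne0$ satisfies

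$$\deg P<d-(m-k),\qquad L(PX^j)=0\quad(0\le j<d). \tag{14}$$

*4) Proof of (a).* Condition on $(k_a)$. Translating $F_a$ translates $\beta_a$ by the same amount, so the $\beta_a$, $a\in\mathcal O$, are independent and uniform. Hence $L$ is a uniformly random linear functional on the polynomials of degree less than $n$.

Let $W$ be a space of polynomials such that $\deg(PX^j)<n$ for all $P\in W$ and $0\le j<q$. For fixed $P\ne0$, the $q$ values $L(PX^j)$ are independent and uniform. A union bound over the lines of $W$ gives

$$\Pr\big[\exists\,P\in W\setminus\{0\}:\ L(PX^j)=0\ \text{ for }0\le j<q\big]\le\frac{m^{\dim W-q}}{m-1}. \tag{15}$$

Applied to (14), this proves (a). Exact rank counts for Hankel matrices over finite fields go back to [15], but (15) is all we need.

From now on $k=m$, so $n=2d+1$, and $m$ is large. Let $V$ be the space of polynomials of degree less than $d$, equipped with the symmetric bilinear form $(P_1,P_2)\mapsto L(P_1P_2)$. Let $Z$ be the radical of this form. By (14), the chirps can be dependent only if $Z\neq0$, and

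$$\Pr[Z\ne0]\le\frac1{m-1}. \tag{16}$$

*5) Three exceptional events.* Let $\mathcal D=\{a:k_a=2\}$. Each $k_a$ is hypergeometric and converges in distribution to a Poisson variable of mean one. Therefore

$$\frac{\mathbb E|\mathcal D|}m\to\frac1{2e}=0.183\ldots,\qquad \frac{\mathbb E\,n}m\to\frac{1-e^{-2}}2=0.432\ldots$$

Exchanging one chosen chirp for another changes $|\mathcal D|$ and $n$ by at most $2$. Reveal the $m$ chirps in order. Coupling two possible values of the next chirp by a transposition shows that both Doob martingales have increments at most $2$. By Azuma's inequality, outside an event of probability $e^{-\Omega(m)}$,

$$|\mathcal D|\ge0.18\,m,\qquad 0.43\,m\le n\le0.44\,m. \tag{17}$$

We assume (17) below.

Next, put $r_0=\lceil m/100\rceil$. Apply (15), with $q=d$, to the polynomials in $V$ that vanish on a given set of $r_0$ points. The probability that some nonzero element of $Z$ has $r_0$ distinct roots in $\mathbb Z_m$ is then at most

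$$\binom m{r_0}m^{-r_0}\le\frac1{r_0!}=e^{-\Omega(m)}.$$

Finally, suppose that $\dim Z\ge2$. Choose monic $P_1,P_2\in Z$ with $\deg P_1<\deg P_2$, and put $j=d-\deg P_2$. Then $X^jP_1\in V$, so $L(P_1\cdot X^jP_2)=0$. Since $X^jP_2$ is monic of degree $d$ and $P_1\in Z$, it follows that $L(P_1X^d)=0$. Thus $P_1$ has degree less than $d-1$ and satisfies the conditions in (15) with $q=d+1$. This has probability at most

$$\frac1{m^2(m-1)}. \tag{18}$$

It remains to treat the event $\mathcal E$ on which (17) holds and $Z$ is spanned by one polynomial $P_0\neq0$ with fewer than $r_0$ distinct roots in $\mathbb Z_m$.

*6) Choice of two rates.* For $I\subset\mathbb Z_m$, let $V_I$ be the subspace of $V$ consisting of the polynomials that vanish on $I$. We claim that on $\mathcal E$ there are distinct $a_1,a_2\in\mathcal D$ such that the form is nondegenerate on $V_I$ for each nonempty $I\subset\{a_1,a_2\}$.

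Choose $\mathcal D'\subset\mathcal D$ of size $\lfloor0.15\,m\rfloor$ on which $P_0$ has no root. By (17),

$$\frac{d+1}2<|\mathcal D'|\le d .$$

The form is nondegenerate on $V/Z$, which has dimension $d-1$. For each $a\in\mathcal D'$, the space $V_{\{a\}}$ maps isometrically onto $V/Z$. This settles the sets $I$ with one element.

Put $E_a(P)=P(a)/P_0(a)$ and fix $a_0\in\mathcal D'$. The functional $E_a-E_{a_0}$ vanishes on $Z$, so the form represents it by a vector $v_a\in V/Z$. We have $v_{a_0}=0$. The other $v_a$ are linearly independent, because evaluations at up to $d$ distinct points are independent on $V$.

For $a\ne a'$, the image of $V_{\{a,a'\}}$ in $V/Z$ is the hyperplane $(v_a-v_{a'})^\perp$. This hyperplane is degenerate exactly when $v_a-v_{a'}$ is isotropic. If all these differences were isotropic, polarization would show that the $v_a$ span a totally isotropic subspace. Its dimension would be $|\mathcal D'|-1>(d-1)/2$, which is impossible in a nondegenerate space of dimension $d-1$. This proves the claim.

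*7) Three nonzero determinants.* For nonempty $I\subset\{a_1,a_2\}$, replace the column $u_0(a)$ of $\overline M$ by $u_3(a)$ for each $a\in I$. Let $D_I$ be the determinant of the resulting matrix. We show that $D_I\ne0$.

Let $(A,B)$ be a left null vector of that matrix, and put $Q_I=\prod_{a\in I}(X-a)$. By (11), the conditions at $a\in I$ are now $B(a)=B'(a)=0$, with no condition on $A$. Hence

$$A=(Q/Q_I)A_1,\quad \deg A_1\le d+|I|,\qquad B=QP,\quad P\in V_I,$$

and the remaining conditions read

$$A_1(a)+\beta_aQ_I(a)P(a)=0\qquad(a\in\mathcal O).$$

Multiply by $w_aP_1(a)$, where $\deg P_1<d-|I|$, and sum over $a\in\mathcal O$. Since $\deg(A_1P_1)\le n-2$, (13) gives $L(P\,Q_IP_1)=0$. The polynomials $Q_IP_1$ exhaust $V_I$, so $P=0$ by Step 6. Then $A_1$ has $n>d+2$ roots and vanishes as well. Thus $D_I\ne0$.

*8) The next two orders of the determinant.* The event $\mathcal E$ depends only on $(k_a)$ and the sets $F_a$ with $a\in\mathcal O$. Choose $a_1,a_2$ by a fixed rule from these data. Order the two-element sets $F_{a_1}$ and $F_{a_2}$ at random, and write

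$$F_{a_i}=\{s_i,\ s_i+\eta_i\},\qquad i=1,2 .$$

Condition also on $\eta_1,\eta_2$ and on all other $F_a$. Then $(s_1,s_2)$ is uniform on $\mathbb Z_m^2$.

By (17), every $k_a$ is at most $0.57\,m+1$. For large $m$, all congruences (10) therefore hold modulo $\theta^3$. In $\mathbb Z_m[\theta]/(\theta^3)$ they give

$$\det M=\Delta_0+\theta\,\Delta_1(s_1,s_2)+\theta^2\Delta_2(s_1,s_2),$$

where $\Delta_1,\Delta_2$ are polynomials over $\mathbb Z_m$. Only four columns depend on $s_1,s_2$, namely

$$\chi_{a_i,l}\equiv u_l(a_i)+\sum_{j=2}^5\theta^{\lfloor j/2\rfloor}\rho_{j,l}\,u_j(a_i),\qquad i=1,2,\quad l=0,1 .$$

Here $\rho_{j,l}$ has degree at most $j-l$ in $s_i$, and $\rho_{3,0}=-s_i(s_i+\eta_i)(2s_i+\eta_i)$.

Give $s_1$ and $s_2$ weight $1$, and give $\theta$ weight $-3$. For $2\le j\le5$ and $l\in\{0,1\}$ we have $j-l\le3\lfloor j/2\rfloor$, with equality only for $(j,l)=(3,0)$. So every monomial in the matrix has weight at most zero. The weight-zero part of $\chi_{a_i,0}$ is

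$$u_0(a_i)-2\theta s_i^3\,u_3(a_i),$$

and that of every other column is the corresponding column of $\overline M$.

Weights add under multiplication. Hence $\deg\Delta_1\le3$ and $\deg\Delta_2\le6$, and by multilinearity their homogeneous parts of degrees $3$ and $6$ are

$$-2\big(D_{\{a_1\}}s_1^3+D_{\{a_2\}}s_2^3\big)\qquad\text{and}\qquad 4D_{\{a_1,a_2\}}\,s_1^3s_2^3 .$$

By Step 7, these two forms are nonzero and coprime. (Nonzero minors exclude zeros at infinity in a similar way in [16].) Therefore $\Delta_1$ and $\Delta_2$ are coprime, and by Bézout's theorem they have at most $3\cdot6=18$ common zeros. Both vanish at $(s_1,s_2)$ if $\det M=0$. So, given $\mathcal E$, the chirps are dependent with probability at most $18/m^2$.

Combining this with (16), (18) and the other two events of Step 5, we obtain

$$p_m\le\frac{18}{m^2(m-1)}+\frac1{m^2(m-1)}+e^{-\Omega(m)}\le\frac{20}{m^3}$$

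for all large $m$. This proves (b). ∎

**Proof (Theorem 5):** *1) Part (a).* Call a $k$-set $S$ *good* if $G_{S\cup\{\lambda\}}$ is injective for every $\lambda\notin S$. Given $S_k$, the index $\lambda_{k+1}$ is uniform on its complement. Hence

$$\Pr[S_k\text{ is not good}]\le(N-k)\,p_{k+1}.$$

By Theorem 4 and $p_{k+1}\le p_m$, the right side is at most $\epsilon_2$.

We finish with the usual argument for generic coefficients [1, 2, 5]. Let $S=S_k$ be good. Since $G_S$ is injective, no other vector supported on $S$ has the measurements $Gf$. If $S'\ne S$ is another $k$-set, then $\operatorname{range}G_{S'}$ has dimension at most $k$ and contains a column outside $\operatorname{range}G_S$. Thus

$$\dim\big(\operatorname{range}G_{S'}\cap\operatorname{range}G_S\big)<k .$$

So (4) can fail only if $z$ lies in one of finitely many proper subspaces of $\mathbb C^k$, which has probability zero. A union bound with Theorem 3 gives UStRIP.

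*2) Part (b).* Almost surely, all $z_j$ are nonzero. If $G_{S_k}$ has a nonzero kernel vector, adding it to $f$ violates (4). Otherwise $k=m$ and $G_{S_k}$ is invertible. Pick $\lambda\notin S_k$ and write $g_\lambda=Gv$, with $v$ supported on $S_k$. Choose $j$ with $v(\lambda_j)\ne0$. Then

$$f'=f+\frac{z_j}{v(\lambda_j)}\,(e_\lambda-v)$$

is $k$-sparse, differs from $f$, and satisfies $Gf'=Gf$.

*3) The threshold.* For $k\le m-1$ we have $t\ge\delta\sqrt m-6$. For fixed $\delta$, it follows that $\epsilon_1+\epsilon_2\to0$ as $m\to\infty$, uniformly in these $k$. Together with (b), this proves the last assertion. ∎

**Proof (Theorem 6):** Let $a=-1/4\in\mathbb Z_m$. Completing the square gives

$$\langle\varphi_{a,j},\varphi_{0,l}\rangle=\mu\,\zeta\,\omega^{(j-l)^2},$$

where $|\zeta|=1$ and $\zeta$ does not depend on $j,l$. For $0\le j,l<n$ we have $(j-l)^2\le16\delta^2m\le m/6$, so $\operatorname{Re}\omega^{(j-l)^2}\ge1/2$. Hence

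$$\Big\|\frac1{\sqrt{2n}}\sum_{j=0}^{n-1}\big(\varphi_{0,j}+\bar\zeta\,\varphi_{a,j}\big)\Big\|_2^2\ge1+\frac{n\mu}2 .$$

By (P1), there is a unit vector $f^\circ$, supported on a set $T$ of $2n$ indices, with $\langle Hf^\circ,f^\circ\rangle\ge n\mu/2$. By (P2), the principal submatrix of $H$ on $T$ has norm at most $n\mu$. Every unit vector $f$ supported on $T$ with $\|f-f^\circ\|_2\le1/8$ therefore satisfies

$$\|Gf\|_2^2-1\ge n\mu/4>\delta .$$

For (a), let $z$ consist of the nonzero entries of $f^\circ$, followed by zeros. Then $f=f^\circ$ with probability at least $N^{-2n}=m^{-4n}$.

For (b), we have $S_k=T$ with probability at least $m^{-4n}$. The unit sphere of $\mathbb C^{2n}$ is covered by at most $17^{4n}$ caps of Euclidean radius $1/8$, so each such cap has measure at least $17^{-4n}$.

In both cases the failure probability is at least $(17m)^{-4n}$. The hypotheses imply $m\ge100$ and $n\le5\delta\sqrt m$. Hence $(17m)^{-4n}\ge m^{-8n}\ge\exp(-40\,\delta\sqrt m\log m)$. ∎
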